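# The Exact Radius at Which Lazy Networks Become Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) proved that a two-layer ReLU network of width $m$ has adversarial examples whenever its neurons stay within $O(1/\sqrt m)$ of their Gaussian initialization. We determine exactly how far the neurons must move for such examples to disappear. For input dimension $d\to\infty$, any width $m\gg d$, and any fixed perturbation budget $R<1$, the nearest network that is robust at a given unit input lies at distance $(\kappa^*(R)+o(1))\sqrt{d/m}$, where $\kappa^*$ is explicit. The proof solves a min–max problem for a spherical spin glass whose external field is chosen after the disorder is revealed.

## 1 Introduction

Neural networks that classify natural inputs well can often be fooled by small changes to those inputs (Szegedy et al., 2014). For networks with random weights this is a theorem. A unit input in dimension $d$ has an adversarial perturbation of norm roughly $1/\sqrt d$, and gradient methods find it (Daniely and Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021).

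Wang, Ullah, Mianjy and Arora (2022) carried this over to trained two-layer ReLU networks. Their theorem holds at once for all networks whose $m$ neurons lie within $O(1/\sqrt m)$ of their initial values. It therefore covers every training procedure that stays in this ball, including one that inspects the initialization in order to repair it. Their experiments show robust accuracy rising abruptly when the ball is enlarged, and they leave its dependence on the radius to future work. Their formulation suggests a sharper question: *what is the exact radius of the largest ball around the initialization that contains no robust network?*

We answer this for every fixed perturbation budget $R\in(0,1)$ and every width $m\gg d$. The radius is $(\kappa^*(R)+o(1))\sqrt{d/m}$, where

$$
\kappa^*(R)=\sqrt{\frac2\pi}\;\max_{1-R^2\le q\le q_R}\frac{\sqrt{(q-1+R^2)(\pi-\arccos q)}+\int_q^1(1-s^2)^{-1/4}\,ds}{\sqrt q}
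$$

and $q_R$ solves a scalar equation. Our contributions are the following.

1. We compute the best robust margin in a ball of radius $\kappa\sqrt{d/m}$ for every $\kappa>0$, and we do the same for Frobenius balls.
2. We identify optimal strategies. Below the threshold, a bounded list of perturbations, chosen before training, defeats every network in the ball. Above it, robustness is obtained by moving all neurons along a single direction that depends on the initialization.
3. We prove a supporting hyperplane theorem for spherical spin glasses with full replica symmetry breaking. It is needed because the learner sees the initialization, so that the ground state energy alone does not determine the threshold.

Section 2 gives the setting and related work, Section 3 the results, and Section 4 an outline of the proof. Section 5 evaluates the formulas, and Section 6 concludes. Complete proofs are in the appendix.

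## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^{d-1}$ for the unit sphere. For $W=[w_1,\dots,w_m]$, let $\|W\|_{2,\infty}=\max_s\|w_s\|$. All limits are taken as $d\to\infty$ with $m/d\to\infty$ and the other parameters fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one, and $o_P(1)$ denotes a term that tends to zero in probability. Constants $C$ do not depend on $d$ or $m$.

### 2.1 Problem Setup

We use the model of Wang et al. (2022):

$$
f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(w_s\cdot x),\qquad \sigma(t)=\max\{t,0\}.
$$

The signs $a_s$ are uniform on $\{\pm1\}$ and are not trained. The initial weights are $w_{s,0}\sim\mathcal N(0,\mathrm I_d)$. All these variables are independent.

**Definition 2.1 (Lazy ball).** For $\kappa>0$, let $\mathcal W_\kappa=\{W:\|W-W_0\|_{2,\infty}\le\kappa\sqrt{d/m}\}$.

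This is the ball of radius $C_0/\sqrt m$ of Wang et al., with $C_0=\kappa\sqrt d$ in place of a constant.

Fix $x\in\mathbb S^{d-1}$, a label $y\in\{\pm1\}$ and a budget $R\in(0,1)$, and put $c=1-R^2$. The directions of the points $x+\delta$ with $\|\delta\|\le R$ form the cap

$$
\mathcal C=\{u\in\mathbb S^{d-1}:u\cdot x\ge\sqrt c\}.
$$

The *robust margin* is $M_R(W;x,y)=\min_{u\in\mathcal C}yf(u;W)$. By homogeneity, the network is *robust* at $(x,y)$, meaning that it classifies every such $x+\delta$ correctly, exactly when $M_R>0$. The *robust error* under a distribution $\mathcal D$ on $\mathbb S^{d-1}\times\{\pm1\}$ is

$$
L_R(W;\mathcal D)=\mathbb P_{(x,y)\sim\mathcal D}\big(M_R(W;x,y)\le0\big).
$$

For unit vectors $u,u'$ and Gaussian $w$, we have $\mathbb E\,\sigma(w\cdot u)\sigma(w\cdot u')=\xi(u\cdot u')$, where $\xi$ is the arc-cosine kernel (Cho and Saul, 2009):

$$
\xi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},\qquad
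\xi'(t)=\frac{\pi-\arccos t}{2\pi},\qquad
\xi''(t)=\frac1{2\pi\sqrt{1-t^2}}.
$$

Its Taylor coefficients are nonnegative. Also, $\xi'(t)$ is the probability that two standard Gaussians with correlation $t$ are both positive.

### 2.2 Related Work

**Adversarial examples near initialization.** The results for random networks extend to general activations and widths (Montanari and Wu, 2023) and to convolutional networks (Daniely and Mehalel, 2026). These works and Wang et al. (2022) treat vanishing perturbations. At a fixed budget, a constant fraction of the neurons can switch as the input moves, so linearizing in the input no longer gives the exact answer.

**Robustness in kernel regimes.** Dohmatob and Bietti (2022) show that initialization can worsen the Dirichlet energy of lazy models. Zhu et al. (2022) and Bombari et al. (2023) bound other measures of sensitivity. Hassani and Javanmard (2022) obtain exact asymptotics for adversarially trained random features regression. We know of no earlier exact threshold for the existence of a robust network near the initialization.

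**Spherical spin glasses.** Bubeck et al. (2021) point to the connection between random networks and spin glasses, and Winer and Hanin (2025) study it with replica calculations. We use the ground state formula of Chen and Sen (2017) and the trivialization theorem of Belius et al. (2022). Our attack is the branching Hessian ascent of Subag (2021), started from an interior point as in Sellke (2021). Conditioning on a critical point and bounding each slice around it is a method used by Ben Arous et al. (2020) and Huang and Sellke (2023). The new steps are the reduction of the lazy ball to a min–max problem and the solution of that problem, through Theorem 4.4 and Lemma A.8.

## 3 Main Results

The function $(q-c)\xi''(q)-\xi'(q)$ increases on $[c,1)$ from a negative value to $+\infty$. Let $q_R$ be its zero, and define

$$
\Psi_R(q)=\sqrt{(q-c)\,\xi'(q)}+\int_q^1\sqrt{\xi''(s)}\,ds,\qquad
\kappa^*(R)=\max_{c\le q\le q_R}\frac{2\Psi_R(q)}{\sqrt q}.
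$$

**Theorem 3.1 (Main result).** Fix $R\in(0,1)$ and $\kappa>0$. For any given $(x,y)$,

$$
\frac1{\sqrt d}\max_{W\in\mathcal W_\kappa}M_R(W;x,y)
=\min_{c\le q\le q_R}\Big\{\frac\kappa2\sqrt q-\Psi_R(q)\Big\}+o_P(1).
$$

Consequently,

$$
\inf\big\{\|W-W_0\|_{2,\infty}:M_R(W;x,y)>0\big\}=\big(\kappa^*(R)+o_P(1)\big)\sqrt{d/m}.
$$

Taking both labels, we see that for $\kappa<\kappa^*(R)$, w.h.p. every network in $\mathcal W_\kappa$ changes sign within distance $R$ of $x$. For $\kappa>\kappa^*(R)$ this is false. The only width requirement is $m/d\to\infty$, whereas Wang et al. assume $d^{2.4}\le m\lesssim\exp(d^{0.24})$. Their theorem concerns budgets of order $1/\sqrt d$ and a single gradient step, so it is not a special case of ours.

The threshold satisfies

$$
\kappa^*(R)\sim\sqrt2\,R\quad(R\to0),\qquad
\kappa^*(R)\sim\frac{2\int_0^1\sqrt{\xi''}}{\sqrt{1-R^2}}\quad(R\to1).\tag{1}
$$

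The robust networks just above it are still lazy. At each input, only a vanishing fraction of their neurons have a different activation than at initialization.

Neither the attacker's nor the learner's obvious strategy is optimal. Put $E_R=\Psi_R(q_R)$. The robust margin at initialization is $-(E_R+o_P(1))\sqrt d$. Any single perturbation announced before training can be neutralized once $\kappa>2E_R$. Moving each neuron by $ya_s\kappa\sqrt{d/m}\,x$, which maximizes the clean margin, fails to give robustness when $\kappa<2E_R/\sqrt{1-R^2}$. The true threshold lies strictly between these values:

$$
2E_R<\kappa^*(R)<\frac{2E_R}{\sqrt{1-R^2}}.\tag{2}
$$

**Frobenius balls.** The problem remains solvable when the neurons share one budget.

**Theorem 3.2.** Fix $R\in(0,1)$ and $\kappa>0$. For any given $(x,y)$,

$$
\frac1{\sqrt d}\max_{\|W-W_0\|_F\le\kappa\sqrt d}M_R(W;x,y)
=\min_{c\le q\le q_R}\Big\{\kappa\sqrt{q\,\xi'(q)}-\Psi_R(q)\Big\}+o_P(1).
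$$

**Robust test error.** Theorem 3.1 also gives the exact range in which robustness is impossible for every data distribution.

**Corollary 3.3.** If $\kappa<\kappa^*(R)$, then $\inf_{W\in\mathcal W_\kappa}L_R(W;\mathcal D)=1-o_P(1)$ for every sequence of distributions $\mathcal D$ chosen independently of the initialization. If $\kappa>\kappa^*(R)$, there is such a sequence for which the infimum is zero w.h.p.

**Finite data sets.** A particular data set may require a larger ball. Fix labelled unit vectors $(x_i,y_i)_{i\le N}$ in $\mathbb R^N\subset\mathbb R^d$. Let

$$
\gamma=\min_{p}\ \mathbb E_{w\sim\mathcal N(0,\mathrm I_d)}\Big\|\sum_{i=1}^N p_iy_i\mathbf 1[w\cdot x_i>0]\,x_i\Big\|,
$$

where $p$ ranges over probability vectors. This is the dual form of the tangent kernel margin of Ji and Telgarsky (2020).

**Corollary 3.4.** Suppose $\arcsin R<\gamma$. The $\ell_{2,\infty}$ distance $V$ from $W_0$ to the set of networks that are robust at all $N$ points satisfies

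$$
\frac{E_R}{\gamma+\arcsin R}-o_P(1)\le V\sqrt{\frac md}\le\frac{E_R}{\gamma-\arcsin R}+o_P(1).
$$

As $R\to0$, both bounds are asymptotic to $R/(\sqrt2\,\gamma)$.

## 4 Proof Sketch

Put

$$
F(u)=-\frac{y\,f(u;W_0)}{\sqrt d},\qquad
I_s(u)=\mathbf 1[w_{s,0}\cdot u>0],\qquad
v_s=ya_s\sqrt{\frac md}\,(w_s-w_{s,0}).
$$

Then $W\in\mathcal W_\kappa$ means that $\|v_s\|\le\kappa$ for all $s$. The learner must add to the initial network a function that dominates $F$ on $\mathcal C$. We control three things:

1. the functions that the learner can add;
2. the size of $F$ on well-spread sets of inputs;
3. the affine functions that lie above $F$.

### 4.1 Bounding the effect of training

**Lemma 4.1.** Let $h_W(u)=\frac1m\sum_sI_s(u)\,v_s\cdot u$. Uniformly over $u\in\mathbb S^{d-1}$ and $\|W-W_0\|_F\le\kappa\sqrt d$,

$$
y\,f(u;W)/\sqrt d=h_W(u)-F(u)+o_P(1).
$$

**Proof sketch.** Only neurons that switch during training contribute to the error. We count them as Wang et al. do, and a VC bound makes the count uniform in $u$.

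### 4.2 Bounding the margin from above

A *$(q,n)$-star* consists of $n$ *tips* $u^i=z+\zeta^i$. The centre satisfies $z\cdot x=\sqrt c$ and $\|z\|^2=q$. The vectors $\zeta^i$ have squared norm $1-q$ and are orthogonal to $x$, to $z$ and to each other. Each tip lies in $\mathcal C$ and corresponds to the perturbation $\sqrt c\,u^i-x$, which has norm $R$.

**Lemma 4.2.** Fix $q\in(c,q_R)$, $n\ge1$ and $\varepsilon>0$. W.h.p., some $(q,n)$-star satisfies $\frac1n\sum_iF(u^i)\ge\Psi_R(q)-\varepsilon$.

**Proof sketch.** We replace $F$ by a Gaussian field that extends smoothly into the ball. Optimizing the centre gives the first term of $\Psi_R$. Following top Hessian directions from the centre to the sphere gives the second.

No neuron can move substantially along all $n$ orthogonal directions $\zeta^i$. So the learner raises the average value at the tips by at most about $\kappa\sqrt q/2$. The choice of $q$ balances the strength of the attack against the difficulty of repairing it.

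### 4.3 Bounding the margin from below

For $q\in(c,q_R)$, define

$$
b(q)=2\Psi_R'(q)=\sqrt{\frac{\xi'(q)}{q-c}}\left(1-\sqrt{\frac{(q-c)\xi''(q)}{\xi'(q)}}\right)^{2}.\tag{3}
$$

This function is continuous and positive. It tends to $+\infty$ at $c$ and to $0$ at $q_R$.

**Lemma 4.3.** Fix $q\in(c,q_R)$ and $\varepsilon>0$. W.h.p., there is a $z$ with $\|z\|^2=q$ such that

$$
F(u)\le\Psi_R(q)+b(q)(z\cdot u-q)+\varepsilon\qquad\text{for all }u\in\mathcal C.
$$

The lemma comes from a general statement about Gaussian fields. A *mixture* is a series $\nu(t)=\sum_{k\ge1}\nu_kt^k$ with $\nu_k\ge0$, $\nu_2>0$ and radius of convergence greater than one. The *spin glass* with mixture $\nu$ is the smooth centred Gaussian field $H$ on the unit ball of $\mathbb R^d$ with $\mathbb E\,H(u)H(u')=\nu(u\cdot u')/d$.

**Theorem 4.4 (Supporting hyperplane).** Suppose that $(\nu'')^{-1/2}$ is concave on $[0,1]$. Let $q\in(0,1)$ satisfy $q\nu''(q)<\nu'(q)$, and put

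$$
\chi=\sqrt{\frac q{\nu'(q)}},\qquad
\alpha=\chi\sqrt{\nu''(q)}<1,\qquad
b=\frac{(1-\alpha)^2}\chi,\qquad
E=\frac q\chi+\int_q^1\sqrt{\nu''}.
$$

Let $z$ maximize $H$ on the sphere of radius $\sqrt q$. For every $\varepsilon>0$, w.h.p.,

$$
H(u)\le E+b\,(z\cdot u-q)+\varepsilon\qquad\text{for all }u\in\mathbb S^{d-1}.
$$

**Proof sketch.** The inner sphere has about two critical points in expectation. The Kac–Rice formula therefore lets us treat $z$ as a fixed point with prescribed value and gradient. Each slice $z\cdot u=t$ then carries a spin glass, whose maximum we bound by the Parisi formula. An inequality for power series shows that all these bounds lie below one straight line.

The theorem applies to ReLU networks because $(\xi'')^{-1/2}$ is a multiple of the concave function $(1-t^2)^{1/4}$.

## 5 Numerical Values

The table gives rounded values of the three quantities in (2). They are evaluations of the formulas, not experiments.

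| $R$ | 0.2 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|
| $2E_R$ | 0.28 | 0.71 | 1.13 | 1.33 |
| $\kappa^*(R)$ | 0.28 | 0.71 | 1.39 | 2.97 |
| $2E_R/\sqrt{1-R^2}$ | 0.29 | 0.81 | 1.88 | 4.27 |

For small budgets, all three are close to $\sqrt2R$. As $R\to1$, the cost of neutralizing one perturbation stays bounded, while the cost of neutralizing a star diverges.

## 6 Conclusion

Lazy two-layer ReLU networks cannot be robust below the radius $\kappa^*(R)\sqrt{d/m}$, and no larger radius has this property for all distributions. Several questions remain. For data sets with more than one point, we determine the threshold only to leading order in $R$. We prove that the optimal attack and defence exist, but we give no efficient algorithm for them at finite width. Finally, the kernels of deeper networks need not have the concavity that we use, so their thresholds may take a different form.

## A Proof of theorems

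We first derive the two main theorems from Lemmas 4.1–4.3 and the uniform law of large numbers stated below as Fact A.1.

**Proof of Theorem 3.1.** *Upper bound.* Fix $q\in(c,q_R)$, $n$ and $\varepsilon$, and take the star from Lemma 4.2. Put $\bar I_s=\frac1n\sum_iI_s(u^i)$. The vectors $\zeta^i$ are orthogonal and have norm at most one, so

$$
\Big\|\frac1n\sum_iI_s(u^i)u^i\Big\|\le\sqrt q\,\bar I_s+n^{-1/2}.
$$

Hence, for every $W$,

$$
\frac1n\sum_ih_W(u^i)\le\frac1m\sum_s\|v_s\|\big(\sqrt q\,\bar I_s+n^{-1/2}\big).\tag{4}
$$

Fact A.1 gives $\frac1m\sum_s\bar I_s=\frac12+o_P(1)$, uniformly over stars. The minimum over $\mathcal C$ is at most the average over the tips. By Lemma 4.1, simultaneously for all $W\in\mathcal W_\kappa$,

$$
M_R/\sqrt d\le\tfrac\kappa2\sqrt q-\Psi_R(q)+\kappa n^{-1/2}+\varepsilon+o_P(1).
$$

Now take $n$ large, $\varepsilon$ small and $q$ close to a minimizer. When the minimum is negative, this shows that one star of bounded size defeats every network in the ball.

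*Lower bound.* By the limits of (3), some $q\in(c,q_R)$ satisfies $2b(q)\sqrt q=\kappa$. Take $z$ from Lemma 4.3 and set $v_s=2b(q)z$ for all $s$. Then $W\in\mathcal W_\kappa$, and Fact A.1 gives $h_W(u)=b(q)\,z\cdot u+o_P(1)$ uniformly in $u$. Lemmas 4.1 and 4.3 yield

$$
M_R/\sqrt d\ge b(q)q-\Psi_R(q)-\varepsilon-o_P(1)=\tfrac\kappa2\sqrt q-\Psi_R(q)-\varepsilon-o_P(1).
$$

This proves the formula for the margin. Its right side has a negative limit for $\kappa<\kappa^*(R)$ and a positive limit for $\kappa>\kappa^*(R)$, which gives the distance. ∎

**Proof of Theorem 3.2.** The constraint is now $\frac1m\sum_s\|v_s\|^2\le\kappa^2$. Let

$$
K(t)=t\xi'(t)=\frac t4+\frac{t\arcsin t}{2\pi}.
$$

This function is convex on $[-1,1]$, and $K'>0$ on $[0,1)$.

Distinct tips of a star have inner product $q$. By Fact A.1, $\frac1m\sum_s\bar I_s^2\le\xi'(q)+1/n+o_P(1)$. Cauchy–Schwarz therefore bounds (4) by $\kappa\sqrt{K(q)}+2\kappa n^{-1/2}+o_P(1)$. The upper bound follows as before.

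For the lower bound, fix $\kappa'\in(0,\kappa)$. Choose $q\in(c,q_R)$ so that $\lambda=b(q)/K'(q)$ satisfies $\lambda\sqrt{K(q)}=\kappa'$. Take $z$ from Lemma 4.3 and set

$$
v_s=\lambda\Phi_sz,\qquad \Phi_s=\mathbb P_{g\sim\mathcal N(0,1)}\big(w_{s,0}\cdot z+\sqrt{1-q}\,g>0\big).
$$

Since $\Phi_s$ is an average of half-space indicators, Fact A.1 gives, uniformly in $z$ and $u$,

$$
\frac1m\sum_s\Phi_s^2=\xi'(q)+o_P(1),\qquad\frac1m\sum_s\Phi_sI_s(u)=\xi'(z\cdot u)+o_P(1).
$$

The first identity shows that the constraint holds w.h.p. The second and the convexity of $K$ give

$$
h_W(u)=\lambda K(z\cdot u)+o_P(1)\ge\kappa'\sqrt{K(q)}+b(q)(z\cdot u-q)-o_P(1).
$$

Apply Lemmas 4.1 and 4.3, and let $\kappa'\uparrow\kappa$. ∎

### Known results

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use six results. The first two are standard (Vershynin, 2018, Chapter 8). In the others, $H$ is a spin glass with mixture $\nu$, and the statements are rescaled to our normalization.

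**Fact A.1 (VC bound).** Uniformly over all intersections $A$ of two affine half-spaces,

$$
\tfrac1m\#\{s:w_{s,0}\in A\}=\mathcal N(0,\mathrm I_d)(A)+o_P(1).
$$

Indeed, this class has VC dimension $O(d)$, so the expected uniform error is $O(\sqrt{d/m})$.

**Fact A.2 (Dudley).** Let $X$ be a continuous centred process on $\mathbb S^{d-1}$ whose increments have sub-Gaussian norm at most $L\|u-u'\|/\sqrt d$. For $\eta\in(0,1)$,

$$
\mathbb E\sup_{\|u-u'\|\le\eta}|X(u)-X(u')|\le CL\eta\sqrt{\log(3/\eta)}.
$$

**Fact A.3 (Chen and Sen, 2017, Theorem 1).** For every continuous, positive, nonincreasing, concave function $\phi$ on $[0,1]$,

$$
\limsup_{d\to\infty}\mathbb E\max_{\mathbb S^{d-1}}H\le\frac12\Big[\nu'(0)\phi(0)+\int_0^1\big(\nu''\phi+1/\phi\big)\Big].
$$

Chen and Sen use a deterministic external field and rapidly decaying coefficients. By rotation invariance, our linear term is asymptotically a field of strength $\sqrt{\nu_1}$. The decay assumption is removed by truncation, since by Sudakov–Fernique the terms of degree above $k_0$ contribute at most $(\sum_{k>k_0}k\nu_k)^{1/2}$.

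**Fact A.4 (Belius et al., 2022, Theorems 1.1 and 1.2).** If $\nu''(1)<\nu'(1)$, the expected number of critical points of $H$ on $\mathbb S^{d-1}$ tends to $2$. The maximizer $z$ satisfies

$$
H(z)=\sqrt{\nu'(1)}+o_P(1),\qquad z\cdot\nabla H(z)=\frac{\nu'(1)+\nu''(1)}{\sqrt{\nu'(1)}}+o_P(1).
$$

**Fact A.5 (Subag, 2021, Lemmas 3 and 11).** There is a $C$ such that, w.h.p., all third derivatives of $H$ along unit vectors are bounded by $C$ on the unit ball. For each $\varepsilon>0$ there is also an $\eta>0$ such that, w.h.p., at every $u\ne0$ in the ball, the restriction of $\nabla^2H(u)$ to $u^\perp$ has at least $\eta d$ eigenvalues that are at least $2\sqrt{\nu''(\|u\|^2)}-\varepsilon$. The linear term of $H$ affects neither statement.

**Fact A.6 (Kac–Rice; Azaïs and Wschebor, 2009, Theorem 6.4).** Consider $H$ on a centred sphere, and an open condition $\mathcal E_z$ on the pair $(z,H)$, with the $C^1$ topology on $H$. The expected number of critical points that satisfy it is

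$$
\int\mathbb E\big[\,|\det\nabla^2_{\rm sp}H(z)|\,\mathbf 1_{\mathcal E_z}\ \big|\ \nabla_{\rm sp}H(z)=0\big]\,p_z(0)\,dz.
$$

Here $\nabla_{\rm sp}$ denotes differentiation along the sphere and $p_z$ is the density of $\nabla_{\rm sp}H(z)$. The theorem is stated for bounded continuous weights, and open conditions follow by monotone convergence.

### From the network to a spin glass

**Proof of Lemma 4.1.** The linearization of neuron $s$ is exact at $u$ unless $|w_{s,0}\cdot u|\le\|w_s-w_{s,0}\|$. Let $S$ be the set of these exceptional neurons. By Cauchy–Schwarz, the error is at most

$$
\frac1m\sum_{s\in S}\|v_s\|\le\kappa\sqrt{|S|/m}.
$$

Put $\eta=(d/m)^{1/4}$. At most $\kappa^2d/\eta^2=o(m)$ neurons move by more than $\eta$. By Fact A.1, at most $(\eta+o_P(1))m$ neurons have $|w_{s,0}\cdot u|\le\eta$, uniformly in $u$. So $|S|/m=o_P(1)$ uniformly. ∎

The kernel $\xi$ is singular at $\pm1$. For $\rho\in(0,1)$, we therefore let $H_\rho$ be the spin glass with mixture $\nu_\rho(t)=\xi(\rho t)-\xi(0)$. The function $(\nu_\rho'')^{-1/2}$ is a multiple of $(1-\rho^2t^2)^{1/4}$, which is concave. Lemmas 4.2 and 4.3 concern the functionals

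$$
T_1(X)=\max_{(q,n)\text{-stars}}\frac1n\sum_iX(u^i),\qquad
T_2(X)=\min_{\|z\|^2=q}\ \max_{u\in\mathcal C}\big[X(u)-b(q)(z\cdot u-q)\big].
$$

**Lemma A.7.** Let $T\in\{T_1,T_2\}$, and let $\Gamma:\mathbb R\to\mathbb R$ be bounded and smooth, with three bounded derivatives. Then

$$
\lim_{\rho\uparrow1}\limsup_{d\to\infty}\big|\mathbb E\,\Gamma(T(F))-\mathbb E\,\Gamma(T(H_\rho))\big|=0.
$$

**Proof.** We use Lindeberg's method, as Chatterjee (2005) does for maxima.

*Discretization.* Let $\Pi$ map the sphere to the nearest point of an $\eta$-net of size at most $(3/\eta)^d$. Given $W_0$, the process $F$ satisfies the hypothesis of Fact A.2 with $L=C\|W_0\|_{\rm op}/\sqrt m$, by Hoeffding's inequality. This $L$ has bounded mean. The field $H_\rho$ satisfies the hypothesis with an absolute constant, because $0\le\xi'\le1/2$.

Both functionals are $1$-Lipschitz in the supremum norm. We may thus replace each field $X$ by $X\circ\Pi$, and restrict $z$ in $T_2$ to an $\eta$-net, at an expected cost of $C\eta\sqrt{\log(3/\eta)}$. The functional then has the form $\min_i\max_j(X_j+e_{ij})$. The $e_{ij}$ are deterministic, each $X_j$ is an average of values of $X$ on the net, and both index sets have size at most $e^{C_\eta d}$.

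*Smoothing.* With $\beta=\beta_0d$, the function

$$
S(X)=-\frac1\beta\log\sum_i\Big(\sum_je^{\beta(X_j+e_{ij})}\Big)^{-1}
$$

is within $C_\eta/\beta_0$ of this min–max. Along a line $X+t\Delta$, define probabilities $\mu_t(i,j)=\mu_t(i)\mu_t(j\mid i)$ by

$$
\mu_t(j\mid i)\propto e^{\beta(X_j+t\Delta_j+e_{ij})},\qquad
\mu_t(i)\propto\Big(\sum_je^{\beta(X_j+t\Delta_j+e_{ij})}\Big)^{-1}.
$$

The derivatives of a log-sum-exp are cumulants. The chain rule and Hölder's inequality therefore give, for $\beta\ge1$,

$$
\Big|\frac{d^3}{dt^3}\Gamma(S(X+t\Delta))\Big|\le C\beta^2\sum_{i,j}\mu_t(i,j)|\Delta_j|^3.\tag{5}
$$

*Replacement.* On the net, $F$ is a sum of $m$ independent centred vectors, one per neuron. Replace them one at a time by Gaussian vectors with the same covariance $\xi(u\cdot u')/(md)$. At each step, let $\Delta$ be the old or the new vector, and let $X$ be the sum of the other $m-1$. The Taylor terms of order at most two have the same expectation in both cases.

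To bound the remainder, put $Z_i=\sum_j\mu_0(j\mid i)e^{\beta t\Delta_j}$. By Jensen's inequality,

$$
\frac{\mu_t(i,j)}{\mu_0(i,j)}
=\frac{e^{\beta t\Delta_j}}{Z_i^2\sum_{i'}\mu_0(i')Z_{i'}^{-1}}
\le e^{\beta t\Delta_j}\sum_{j'}\mu_0(j'\mid i)e^{-2\beta t\Delta_{j'}}\sum_{i',j''}\mu_0(i',j'')e^{\beta t\Delta_{j''}}.
$$

The measure $\mu_0$ is independent of $\Delta$. Each $\Delta_j$ has sub-Gaussian norm at most $C/\sqrt{md}$, and $\beta/\sqrt{md}\to0$. By Hölder's inequality, the expectation of (5) is at most $C\beta^2(md)^{-3/2}$ for $t\in[0,1]$ and large $d$. The total error over the $m$ steps is at most $C\beta_0^2\sqrt{d/m}$, which tends to zero.

*Regularization.* On the net, the resulting Gaussian field is distributed as a sum of three independent terms. These are $H_\rho$, a random constant of variance $\xi(0)/d$, and a field with covariance $[\xi(u\cdot u')-\xi(\rho\,u\cdot u')]/d$. The last has variance at most $(1-\rho)/(2d)$, so its expected maximum modulus on the net is at most $C\sqrt{(1-\rho)\log(3/\eta)}$.

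Let $d\to\infty$, then $\rho\uparrow1$, then $\beta_0\to\infty$, and finally $\eta\downarrow0$. ∎

### The supporting hyperplane

**Lemma A.8.** Let $P$ be a power series with nonnegative coefficients and radius of convergence $r_0>1$. Suppose that $P(1)=1$ and $P'(1)=\alpha^2$, with $0<\alpha<1$. For $\tau^2<r_0$, put $\varrho=\max\{1,\tau^2\}$ and $B=\sqrt{P'(\varrho)}$. Then

$$
D(\tau):=\tau P(\tau)-1-(1-\alpha)^2(\tau-1)+\frac{P(\varrho)-P(\tau)^2}{2B}+\frac{(\varrho-\tau^2)B}2-\int_1^\varrho\sqrt{P'}\ \le\ 0.
$$

**Proof.** First let $|\tau|\le1$, so that $\varrho=1$ and $B=\alpha$. Write $j=1-\tau$ and $k=1-P(\tau)$. Expanding gives

$$
D(\tau)=\frac{1-\alpha}\alpha\,(k-\alpha^2j)-\frac{(k-\alpha j)^2}{2\alpha}.
$$

Since $|P'|\le\alpha^2$ on $[-1,1]$, we have $k\le\alpha^2j$. Hence $D(\tau)\le0$.

Now let $|\tau|>1$. Then $B=\sqrt{P'(\tau^2)}\ge\alpha$, and $B$ is nondecreasing in $|\tau|$. Cauchy–Schwarz on the coefficients of $P$ and of $P'$ gives

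$$
Q:=P(\tau^2)-P(\tau)^2\ge0,\qquad |P'(s)|\le P'(|\tau|)\le\alpha B\quad\text{for }|s|\le|\tau|.
$$

Differentiating in $\tau$, we find

$$
D'(\tau)=\big(P(\tau)-\tau B\big)\Big(1-\frac{P'(\tau)}B\Big)-(1-\alpha)^2-\frac{QB'}{2B^2}.\tag{6}
$$

Suppose $\tau>1$, so that $B'\ge0$. From $P(\tau)\le1+(\tau-1)B$ we get $P(\tau)-\tau B\le1-B$. We also have $0\le1-P'(\tau)/B\le1-\alpha^2/B$. The product in (6) is therefore either nonpositive or at most

$$
(1-B)(1-\alpha^2/B)=1+\alpha^2-B-\alpha^2/B\le(1-\alpha)^2.
$$

Thus $D'\le0$, and $D(\tau)\le D(1)=0$.

Suppose $\tau<-1$, so that $B'\le0$. Since $P(-1)\ge1-2\alpha^2$, we have $P(\tau)\ge1-2\alpha^2-(|\tau|-1)B$. Hence

$$
P(\tau)-\tau B\ge1-2\alpha^2+B\ge1-2\alpha^2+\alpha\ge1-\alpha.
$$

We also have $1-P'(\tau)/B\ge1-\alpha$. Thus $D'\ge0$, and $D(\tau)\le D(-1)\le0$. ∎

**Proof of Theorem 4.4.** Write $Y(z)=z\cdot\nabla H(z)$. We call a critical point $z$ of $H$ on the sphere of radius $\sqrt q$ *typical* if

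$$
|H(z)-q/\chi|<\eta,\qquad|Y(z)-q(1+\alpha^2)/\chi|<\eta,
$$

where $\eta>0$ will be small. Apply Fact A.4 to the mixture $\nu(q\,\cdot)$. It shows that the maximizer is typical w.h.p., and that the expected number of critical points is bounded.

Call $z$ *bad* if $\max_{u\in\mathbb S^{d-1}}[H(u)-b(z\cdot u-q)]>E+\varepsilon$. It suffices to show that the expected number of bad typical critical points tends to zero. In Steps 1–3, $z$ is deterministic and $t=z\cdot u$.

*Step 1: the conditional mean.* Let $J=(H(z),\nabla H(z))$. We have

$$
d\,\mathbb E\,H(u)H(z)=\nu(t),\qquad d\,\mathbb E\,H(u)\nabla H(z)=\nu'(t)\,u.
$$

The tangential gradient has covariance $\nu'(q)\mathrm I_{d-1}/d$ and is independent of $(H(z),Y(z))$. The covariance of that pair is $1/d$ times a fixed matrix. This matrix is nonsingular, because $\nu_2>0$ and $\alpha<1$ forces $\nu_1>0$.

When the tangential gradient vanishes, $\mathbb E[H(u)\mid J]$ is therefore the unique linear combination of $\nu(t)$ and $t\nu'(t)$ that has the prescribed value and radial derivative at $z$. Consider

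$$
\mu(t)=\frac\chi q\,t\,\nu'(t).
$$

It satisfies $\mu(q)=q/\chi$ and $q\mu'(q)=q(1+\alpha^2)/\chi$. So for every value of $J$ that makes $z$ a typical critical point,

$$
\sup_u\big|\mathbb E[H(u)\mid J]-\mu(z\cdot u)\big|\le C\eta.\tag{7}
$$

*Step 2: one slice.* The residual $\tilde H=H-\mathbb E[H\mid J]$ is independent of $J$. Fix $|t|<\sqrt q$ and put $s_0=t^2/q$. On the slice $S_t=\{u\in\mathbb S^{d-1}:z\cdot u=t\}$,

$$
d\,\mathbb E\,\tilde H(u)\tilde H(u')=\nu(u\cdot u')-\frac{\nu'(t)^2}{\nu'(q)}(u\cdot u'-s_0)-C(t),
$$

where $C(t)$ does not depend on $u$ or $u'$. The slice is a sphere of radius $\sqrt{1-s_0}$. After rescaling, and up to a factor tending to one, $\tilde H$ has the same increments on it as the spin glass with mixture

$$
s\mapsto\nu\big(s_0+(1-s_0)s\big)-\nu(s_0)-(1-s_0)\frac{\nu'(t)^2}{\nu'(q)}\,s.
$$

The linear coefficient is nonnegative, since $\nu'(t)^2\le\nu'(q)\nu'(s_0)$ by Cauchy–Schwarz. The expected maximum of a centred Gaussian process depends only on its increments.

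Put $r=\max\{q,s_0\}$, and apply Fact A.3 with

$$
\phi(s)=(1-s_0)^{-1}\,\nu''\big(\max\{r,\ s_0+(1-s_0)s\}\big)^{-1/2}.
$$

This choice is allowed because $\phi$ is the minimum of a constant and a nonincreasing concave function. We obtain

$$
\limsup_{d\to\infty}\mathbb E\max_{S_t}\tilde H\le U(t):=\frac{\nu'(r)-\nu'(t)^2/\nu'(q)}{2\sqrt{\nu''(r)}}+\frac{(r-s_0)\sqrt{\nu''(r)}}2+\int_r^1\sqrt{\nu''}.
$$

Now take $P(\tau)=\nu'(q\tau)/\nu'(q)$ in Lemma A.8. We have $\nu'(q)=q/\chi^2$ and $\sqrt{\nu''(qs)}=\sqrt{P'(s)}/\chi$. Substitution gives

$$
\mu(t)+U(t)-b(t-q)-E=\frac q\chi\,D(t/q)\le0.\tag{8}
$$

*Step 3: all slices.* Let

$$
Z=\max_{u\in\mathbb S^{d-1}}\big[\tilde H(u)+\mu(z\cdot u)-b(z\cdot u-q)\big].
$$

For any $\eta'>0$, there is a finite set of values $t$, independent of $d$, whose slices come within $\eta'$ of every point of the sphere. The maximum on each slice has variance $O(1/d)$. The increments of $\tilde H$ have variance at most those of $H$, so Fact A.2 applies to it. The deterministic terms in $Z$ are Lipschitz in $u$. Using (8) on these slices and letting $\eta'\downarrow0$, we get $\limsup\mathbb EZ\le E$.

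Gaussian concentration now gives $\mathbb P(Z>E+\varepsilon/2)\le e^{-d/C}$ for large $d$. Choose $\eta$ so that the error in (7) is at most $\varepsilon/2$. Then, for every value of $J$ that makes $z$ a typical critical point,

$$
\mathbb P(z\text{ is bad}\mid J)\le e^{-d/C}.\tag{9}
$$

*Step 4: counting critical points.* Given $J$, the spherical Hessian at $z$ is $G-(Y(z)/q)\,\mathrm I_{d-1}$. Here $G$ is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $\nu''(q)/d$ (Belius et al., 2022, Lemma 3.2). Its largest eigenvalue tends in probability to $2\sqrt{\nu''(q)}=2\alpha/\chi$, which is less than $(1+\alpha^2)/\chi$. So for small $\eta$ and typical $J$, there is an $\eta_0>0$ such that, w.h.p., all eigenvalues $\lambda_i$ of the Hessian satisfy $|\lambda_i|\ge\eta_0$.

Let $\Lambda=\sum_i\log\max\{|\lambda_i|,\eta_0\}$. Then $\Lambda\ge\log|\det\nabla^2_{\rm sp}H(z)|$, with equality w.h.p. By the Hoffman–Wielandt inequality, $\Lambda$ is a $C$-Lipschitz function of the standardized entries of $G$. Gaussian concentration gives, uniformly over typical $J$,

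$$
\mathbb E\big[(\det\nabla^2_{\rm sp}H(z))^2\mid J\big]^{1/2}\le Ce^{\mathbb E[\Lambda\mid J]}\le C'\,\mathbb E\big[\,|\det\nabla^2_{\rm sp}H(z)|\ \big|\ J\big].
$$

We insert this bound and (9) into Fact A.6, using Cauchy–Schwarz conditionally on $J$. The expected number of bad typical critical points is then at most $C'e^{-d/(2C)}$ times the expected number of all critical points. It therefore tends to zero. ∎

### The attack and the defence

Fix $q\in(c,q_R)$. For $\rho$ close to one, the mixture $\nu=\nu_\rho$ satisfies

$$
(q-c)\nu''(q)<\nu'(q).\tag{10}
$$

Let $\Psi^\rho$ and $b^\rho$ be given by the formulas for $\Psi_R(q)$ and $b(q)$, with $\nu$ in place of $\xi$. They tend to $\Psi_R(q)$ and $b(q)$ as $\rho\uparrow1$.

**Proof of Lemma 4.2.** Consider the sphere $\{z:z\cdot x=\sqrt c,\ \|z\|^2=q\}$. Up to a vanishing random constant and a factor tending to one, $H_\rho$ restricts there to a spin glass with mixture $\nu(c+(q-c)s)-\nu(c)$. By (10) and Fact A.4, its maximizer satisfies $H_\rho(z)=\sqrt{(q-c)\nu'(q)}+o_P(1)$.

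We build $n$ paths from $z$, each with $k$ steps of length $\sqrt{(1-q)/k}$. At the current point $u$, Fact A.5 provides a subspace of dimension at least $\eta d$ on which the Hessian is at least $2\sqrt{\nu''(\|u\|^2)}-\varepsilon$. Choose a unit direction in it that is orthogonal to $x$, to $z$ and to all directions used earlier on any path. This imposes at most $nk+2$ linear constraints, so it is possible for large $d$. Choose its sign so that the first derivative of $H_\rho$ along it is nonnegative.

Each step increases $\|u\|^2$ by $(1-q)/k$. By Taylor's theorem, it increases $H_\rho$ by at least

$$
\frac{1-q}k\Big(\sqrt{\nu''(\|u\|^2)}-\frac\varepsilon2\Big)-Ck^{-3/2}.
$$

The endpoints form a $(q,n)$-star. Summing the increments, with $k$ large and $\varepsilon$ small, gives $T_1(H_\rho)\ge\Psi^\rho-o_P(1)$. Lemma A.7 yields $T_1(F)\ge\Psi_R(q)-o_P(1)$. ∎

**Proof of Lemma 4.3.** We handle the constraint $u\in\mathcal C$ with a Lagrange multiplier. Let $g\sim\mathcal N(0,\mathrm I_d/d)$ be independent of $H_\rho$. By rotation invariance, taking $x=g/\|g\|$ does not change the law of $T_2(H_\rho)$. Put

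$$
\chi=\sqrt{\frac{q-c}{\nu'(q)}},\qquad \hat H(u)=H_\rho(u)+\frac{\sqrt c}\chi\,g\cdot u.
$$

Then $\hat H$ is a spin glass with mixture $\hat\nu(t)=\nu(t)+ct/\chi^2$. We have $\hat\nu''=\nu''$ and $\hat\nu'(q)=q/\chi^2$. Thus (10) is exactly the condition $q\hat\nu''(q)<\hat\nu'(q)$, and Theorem 4.4 applies with this $\chi$ and with $b=b^\rho$.

For $u\in\mathcal C$, we have $\hat H(u)\ge H_\rho(u)+\|g\|c/\chi$, and $\|g\|\to1$ in probability. So the point $z$ of Theorem 4.4 satisfies, uniformly on $\mathcal C$,

$$
H_\rho(u)-b^\rho(z\cdot u-q)\le\frac{q-c}\chi+\int_q^1\sqrt{\nu''}+o_P(1)=\Psi^\rho+o_P(1).
$$

Hence $T_2(H_\rho)\le\Psi^\rho+2|b^\rho-b(q)|+o_P(1)$. Lemma A.7 yields $T_2(F)\le\Psi_R(q)+o_P(1)$. ∎

### The remaining claims

**Proof of (1), (2) and the accompanying remarks.** Let $q\uparrow q_R$ in Lemmas 4.2 and 4.3. Since $b(q)\to0$,

$$
\max_{\mathcal C}F=E_R+o_P(1),\tag{11}
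$$

and this value is approached at points with $u\cdot x=\sqrt c$. For any $u\in\mathcal C$, the choice $v_s=\kappa u$ gives $h_W(u)=\kappa/2+o_P(1)$. The choice $v_s=\kappa x$ gives $h_W(u)=\kappa\sqrt c/2+o_P(1)$ whenever $u\cdot x=\sqrt c$. With Lemma 4.1, this proves the claims about the two obvious strategies.

By (3), $\Psi_R$ is strictly increasing on $[c,q_R]$, which gives the upper bound in (2). Taking $q=q_R<1$ gives the lower bound.

Two applications of Cauchy–Schwarz give $\Psi_R(q)\le\sqrt{(1-c)\xi'(1)}=R/\sqrt2$. The equation for $q_R$ and the monotonicity of $\xi''$ give

$$
E_R\ge(1-c)\sqrt{\xi''(q_R)}\ge R\sqrt{\xi'(c)}.
$$

So $E_R\sim R/\sqrt2$ as $R\to0$, and (2) gives the first part of (1). The second part follows from

$$
\frac2{\sqrt c}\int_c^1\sqrt{\xi''}\le\kappa^*(R)\le\sqrt2+\frac2{\sqrt c}\int_0^1\sqrt{\xi''}.\qquad∎
$$

**Proof of Corollary 3.3.** Let $A$ be the random set of pairs $(x,y)$ at which some network in $\mathcal W_\kappa$ is robust. By symmetry, $\mathbb P((x,y)\in A)$ does not depend on $(x,y)$. For $\kappa<\kappa^*(R)$ it tends to zero, by Theorem 3.1. Fubini's theorem gives $\mathbb E\,\mathcal D(A)\to0$. Since $L_R(W;\mathcal D)\ge1-\mathcal D(A)$ for all $W\in\mathcal W_\kappa$, Markov's inequality proves the first claim. For the second, take $\mathcal D$ to be a point mass. ∎

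**Proof of Corollary 3.4.** Let $h_{W,i}$ denote $h_W$ for the label $y_i$, and put $\vartheta=\arcsin R$. A point $u$ in the cap around $x_i$ makes an angle of at most $\vartheta$ with $x_i$. For $W\in\mathcal W_\kappa$, Fact A.1 gives

$$
|h_{W,i}(u)-h_{W,i}(x_i)|
\le\frac\kappa m\sum_s\big(|I_s(u)-I_s(x_i)|+I_s(x_i)\|u-x_i\|\big)
\le\kappa\vartheta\Big(\frac1\pi+\frac12\Big)+o_P(1).
$$

By Lemma 4.1 and (11), $M_R(W;x_i,y_i)/\sqrt d$ is therefore within $\kappa\vartheta+o_P(1)$ of $h_{W,i}(x_i)-E_R$, uniformly in $W$ and $i$.

The function $h_{W,i}(x_i)$ is linear in $W-W_0$. The minimax theorem and the law of large numbers on the simplex give

$$
\max_{W\in\mathcal W_\kappa}\min_ih_{W,i}(x_i)
=\kappa\min_p\frac1m\sum_s\Big\|\sum_ip_iy_iI_s(x_i)x_i\Big\|
=\kappa\gamma+o_P(1).
$$

Thus, w.h.p., $\mathcal W_\kappa$ contains a network that is robust at all $N$ points if $\kappa(\gamma-\vartheta)>E_R$, and contains none if $\kappa(\gamma+\vartheta)<E_R$. ∎
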